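# Collaborative Active Learning with Exact Individual Rationality and Order-Optimal Coalitional Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative active learning, researchers with different capabilities and goals decide together which experiments to run. Xu et al. (2023) proved *individual rationality* (IR) for this problem under a conditional independence assumption and a covering condition that their algorithm does not enforce. We remove both and extend the guarantee from individuals to all coalitions. Let $m$ be the budget of an agent, $d$ the effective dimension of a support, $s$ the signal-to-noise ratio, and $\varepsilon=\min\{d/m,\ s/(1+s)\}$. Every instance has a randomised design with two properties. Each agent's expected information gain is at least its stand-alone optimum, and no coalition can improve all its members by a factor above $(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$. This holds for every budget and any number of agents. We prove that the order $\sqrt{d/m}$ is optimal. It is the price of exact IR: without that requirement the factor is at most $1/(1-\varepsilon)$. We also give a deterministic version and fairness guarantees.

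## 1 INTRODUCTION

A laboratory can often run experiments that matter more to other laboratories than to itself. *Collaborative active learning* (CAL), introduced by Xu et al. (2023), models this situation with a Gaussian process. Each agent has a *support* where it can observe and a *target* about which it wants *information gain* (IG). All observations are shared.

Xu et al. greedily maximise a weighted sum of IGs. Under conditional independence this achieves $1-1/e$ of the optimum (their Lemma 6). Their IR result (their Proposition 3) further assumes that the acquired data contain a covering set for every target. They leave open how to secure such a condition while keeping near-optimality. The greedy rule can in fact leave an agent with zero IG (Sec. 4.1).

This raises the question of *what guarantee would keep the agents together*. IR alone is easy, since the agents could run their best stand-alone designs and pool the results. That can waste almost all the benefit of coordination, so a group may still prefer to leave. We therefore require exact IR together with near-optimality for *every* coalition, that is, membership in an approximate *core*.

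The second question is *how to obtain both without structural assumptions*. A classical lemma of Scarf (1967) gives a stable fractional design. Rounding it costs each agent a little, which breaks IR for agents who had little to gain. We instead activate coalitions at random, so that such agents seldom pay for rounding. An inequality for the reciprocal of the IG bounds the resulting competition for budgets, regardless of coalition sizes.

Our contributions are the following:

- We prove that every instance has an exactly IR lottery in the $\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}$-core, and give a deterministic counterpart for a fixed number of agents (Sec. 3.1).
- We derive fairness and welfare guarantees for the final IGs without submodularity (Sec. 3.2).
- We prove a matching $1+\Omega(\sqrt{d/m})$ lower bound, and show that a factor tending to $1$ uniformly in the number of agents requires randomisation (Sec. 4).

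## 2 PRELIMINARIES

**Model.** The agents are $N=\{1,\dots,n\}$. Agent $i$ has a finite nonempty support $\mathcal S_i$ and a finite target $\mathcal T_i$ with nonsingular Gram matrix $K_{\mathcal T_i}$. The kernel $\mathcal K$ is arbitrary, and observations carry independent Gaussian noise of variance $\lambda>0$.

A *design for a coalition* $C\subseteq N$, $C\ne\emptyset$, assigns to each $j\in C$ a multiset of $m$ points of $\mathcal S_j$. By default $C=N$. We write
$$u_i(X)=\mathrm{IG}(\mathcal T_i;X)=\tfrac12\log\det K_{\mathcal T_i}-\tfrac12\log\det\Sigma_{\mathcal T_i|X},$$
where $\Sigma_{\mathcal T_i|X}$ is the posterior covariance. A *lottery* $\pi$ is a distribution over designs, and $u_i(\pi)=\mathbb E_{X\sim\pi}u_i(X)$. Let $Z_i$ maximise $u_i$ among designs for $\{i\}$, and put $u_i^0=u_i(Z_i)$.

**Fractional designs.** Choose finite-dimensional features with $\phi_x^\top\phi_{x'}=\mathcal K(x,x')/\lambda$. For $w=(w_j)_{j\in N}$ with $w_j\in\mathbb R_{\ge0}^{\mathcal S_j}$, define
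$$F(w_j)=\sum_x w_{jx}\phi_x\phi_x^\top,\qquad M(w)=I+\sum_jF(w_j),\qquad u_i(w)=-\tfrac12\log\det\big(Q_i^\top M(w)^{-1}Q_i\big).\tag{1}$$
The columns of $Q_i$ are an orthonormal basis for the span of the features of $\mathcal T_i$. Eq. (1) is the IG from observing each $x$ with noise variance $\lambda/w_{jx}$. It agrees with $u_i(X)$ when $w$ lists the multiplicities of $X$. We call $w$ a *fractional design for $C$* if $\|w_j\|_1=m$ for $j\in C$ and $w_j=0$ otherwise.

**Parameters.** With $d_{\rm eff}(F)=\operatorname{tr}(F(I+F)^{-1})$, put
$$d=\max_j\max_{\|w_j\|_1\le m}d_{\rm eff}(F(w_j)),\qquad s=\max_j\max_{x\in\mathcal S_j}\frac{\mathcal K(x,x)}\lambda,\qquad \varepsilon=\min\Big\{\frac dm,\frac s{1+s}\Big\}.$$
We exclude the trivial case $s=0$, so $0<\varepsilon<1$.

If the features of each support lie within squared distance $\rho$ of an $r$-dimensional subspace, splitting the trace along that subspace gives $d\le r+m\rho$. Hence $d=o(m)$ for every continuous kernel on a compact domain. For the squared exponential kernel on a bounded subset of $\mathbb R^p$, truncating the Taylor series gives $d=O(\log^pm)$. These bounds do not depend on the sizes of the supports.

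## 3 COLLABORATIVE ACTIVE LEARNING WITH COALITIONAL RATIONALITY

We first describe the acquisition rule, then its rationality (Sec. 3.1) and fairness (Sec. 3.2). The proofs are in Appendix A.

**Randomised coordinated acquisition.** A *proposal* $P=(C_P,w^P)$ is a coalition with a fractional design for it. We write $P\ni j$ for $j\in C_P$. The rule takes finitely many proposals with weights $\delta_P\ge0$ whose *loads* $\sigma_j=\sum_{P\ni j}\delta_P$ are at most $1$. Let $\theta=\sqrt\varepsilon$.

1. Draw independent $\nu_P\sim\mathrm{Poisson}(\delta_P/\theta)$. Put $\nu_j=\sum_{P\ni j}\nu_P$ and $D_j=1-\sigma_j+\theta\nu_j$.
2. An agent with $\nu_j=0$ acquires its stand-alone design $Z_j$.
3. Every other agent acquires $m$ points by volume sampling (Lemma 4) from
$$\bar w_j=\frac1{D_j}\Big((1-\sigma_j)Z_j+\theta\sum_{P\ni j}\nu_Pw_j^P\Big).$$

### 3.1 Individual and Coalitional Rationality

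**Definition 1.** A lottery $\pi$ is *IR* if $u_i(\pi)\ge u_i^0$ for all $i$. A coalition $C$ *$\alpha$-blocks* $\pi$ if some lottery $\pi'$ for $C$ has $u_i(\pi')>\alpha u_i(\pi)$ for all $i\in C$. The *$\alpha$-core* is the set of lotteries that no coalition $\alpha$-blocks.

**Lemma 1.** The lottery $\pi$ produced by the rule satisfies, for every $i$,
$$u_i(\pi)\ \ge\ \max\{0,\,1-(1+\theta)\sigma_i\}\,u_i^0+(1-\theta)\sum_{P\ni i}\delta_P\,u_i(w^P).\tag{2}$$

In Eq. (2), what an agent gives up is proportional to its own load $\sigma_i$. Rounding the average of the proposals directly could cost $\varepsilon u_i^0$ however small $\sigma_i$ is. This difference lets a small premium in each proposal pay for exact IR.

**Theorem 1 (main result).** For all $n$ and $m$, and all kernels, supports and targets, there is an IR lottery in the $\alpha_\varepsilon$-core, where
$$\alpha_\varepsilon=\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$
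If IR is not required, there is a lottery in the $\frac1{1-\varepsilon}$-core.

The theorem assumes no covering set, conditional independence or submodularity. For $m>d$ it gives $\alpha_\varepsilon\le(\sqrt m+\sqrt d)/(\sqrt m-\sqrt d)$. For the squared exponential kernel this is $1+O(\sqrt{\log^pm/m})$, uniformly in $n$. For every budget, including $m=1$, it gives $\alpha_\varepsilon\le(\sqrt{1+s}+\sqrt s)^2$.

Theorem 1 concerns expected IG, which is what an agent evaluates when deciding whether to join. Xu et al. state IR for the realised design. For fixed $n$ we also obtain that form. Let $\Delta_n$ be the largest absolute determinant of a $0/1$ matrix of order at most $n$; for example, $\Delta_3=2$.

**Proposition 1.** If $\eta:=2\sqrt{(n+1)d/m}+(n+1)/m<1$, then a single design is IR and lies in the $\big(1+\frac{\Delta_n\eta}{1-\eta}\big)$-core.

### 3.2 Fairness and Welfare

Xu et al. show that their welfare ordering obeys an approximate Pigou–Dalton principle. A *Pigou–Dalton transfer* brings the IGs of two agents strictly closer, while preserving their sum and all other IGs. Theorem 1 allows a selection that respects this principle exactly.

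**Corollary 1.** Some IR lottery in the $\alpha_\varepsilon$-core is Pareto optimal among all lotteries, and admits no Pigou–Dalton transfer that preserves both IR and membership in the $\alpha_\varepsilon$-core.

One may instead want the fairest outcome subject to IR alone. This goal can conflict with the core (Sec. 4.1), so we treat it separately. Let $\iota:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ be continuous, concave, nondecreasing and positively homogeneous. Examples are the Nash welfare $(\prod_iu_i)^{1/n}$, the minimum IG, and the objective $\sum_iu_i/\beta_i$ of Xu et al. Write $u=(u_i)_{i\in N}$. The next result is a direct consequence of volume sampling.

**Proposition 2.** Let $b\in\mathbb R^n_{\ge0}$ be thresholds, such as $b=u^0$. Suppose some lottery has $u\ge(1+g)b$, where $g\ge\varepsilon/(1-\varepsilon)$. Then there is a lottery $\pi$ with $u(\pi)\ge b$ and
$$\iota(u(\pi))\ge(1-\varepsilon-\varepsilon/g)\max\{\iota(u(\pi')):u(\pi')\ge b\}.$$
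Given solutions of two convex programs, $\pi$ can be sampled with polynomially many arithmetic operations. For $b=0$ the factor is $1-\varepsilon$.

In their Eq. (10), Xu et al. use covering sets to give the greedy output a margin $g=1/(e-1)$. Here it suffices that *some* lottery has a margin. The factor $1-\varepsilon$ exceeds $1-1/e$ whenever $m>ed$.

## 4 TIGHTNESS RESULTS

### 4.1 Setup

Our instances have singleton targets and $\lambda=1$. Give each support point a vector $\psi_x$ and numbers $c_i(x)$, $i\in N$. Let
$$f(x)=\psi_x^\top\omega+\zeta\sum_ic_i(x)t_i,$$
where the $t_i$ and the entries of $\omega$ are independent standard normals. The target of agent $i$ is a point at which $f=t_i$. As $\zeta\to0$,
$$2\zeta^{-2}u_i(X)\ \to\ U_i(X):=\min_z\Big\{\|z\|^2+\sum_{x\in X}\big(c_i(x)-\psi_x^\top z\big)^2\Big\}.\tag{3}$$
If $\psi_x=0$, each observation of $x$ adds $c_i(x)^2$ to $U_i$. We call this number the *value* of $x$ to $i$. Unspecified vectors and values are zero.

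**Greedy acquisition can violate IR.** Let two agents share the support $\{x,x'\}$, with value pairs $(1,3)$ and $(0,5)$. For small $\zeta$ and equal $\beta_i$, the greedy rule observes only $x'$, and agent 1 learns nothing. Observing only $x$ gives $(2m,6m)$, against the stand-alone optima $(m,5m)$.

**Equity can conflict with the core.** Let agents 1 and 2 have support $\{x,x'\}$ and value $x$ at 1. Let all other agents value $x'$ at 1 and have worthless supports. Some IR design gives everyone $m$. In the $\alpha$-core, the other agents get at most $2m(1-1/\alpha)$.

### 4.2 Results

**Theorem 2.** For all integers $k\ge1$ and $m\ge1600k$, there is an instance with $d\le k+1$ and $n\le33\sqrt{m/k}$ in which no IR lottery lies in the $\big(1+\frac1{16}\sqrt{k/m}\big)$-core.

In this instance, a supplier must spend $k$ observations on calibration before its measurements become useful, and IR forces the users to reimburse it. With $o$ active suppliers, the relative cost of calibration has order $ok/m$. The relative loss from serving the users unevenly has order $1/o$. Their sum has order at least $\sqrt{k/m}$, while a coalition formed around one supplier loses only $O(k/m)$.

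**Proposition 3.** For every $m$, there are instances with $n=3m+10$ and arbitrarily small $\varepsilon$ in which no single design lies in the $\frac{61}{60}$-core.

**Key takeaways.** For $2\le d\le m/1600$, the best factor compatible with exact IR, over all instances of effective dimension at most $d$, is $1+\Theta(\sqrt{d/m})$. Without exact IR it is $1+O(d/m)$. Single designs cannot achieve a factor that tends to $1$ uniformly in $n$.

## 5 RELATED WORK

**Active learning and experimental design.** The model is due to Xu et al. (2023), the closest earlier work. Cohen and Shao (2023) obtain IR, also in expectation, for label complexity in classification. Clinton et al. (2024) study IR and fairness in mean estimation, and Huang et al. (2023) study incentives in collaborative design. Our question differs in asking for stability against all coalitions under hard budgets.

The sampling step is proportional volume sampling (Nikolov et al., 2019), extended to Bayesian design by Dereziński et al. (2020) and Poinas and Bardenet (2020). Lemma 4 is a variant of their bounds, and we claim no novelty for it.

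**Data sharing and the core.** Bhaskara et al. (2024), Akrami et al. (2024) and Song et al. (2025) prove that core-stable exchanges of *existing* data exist. In CAL the data are still to be chosen, and coalitions compete for the same indivisible observations.

Committee selection admits stable lotteries (Cheng et al., 2020), approximately stable committees (Jiang et al., 2020), and an exact core for approval utilities (Becker et al., 2026). In those models any voter's share of the budget can buy any candidate, whereas each budget in CAL is tied to its own support.

**Techniques.** Applying Scarf's lemma and then rounding follows Nguyen and Vohra (2018). Our activation step is in the spirit of contention resolution (Chekuri et al., 2014). Theorem 2 uses the difficulty of approximating a mixture sparsely (cf. Althöfer, 1994). Proposition 3 uses cyclic preferences, as do Jiang et al. (2020). To our knowledge, Lemma 1 and the square-root law for exact IR are new.

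## 6 DISCUSSION AND CONCLUSION

Exact IR in CAL can always be combined with approximate stability against every coalition, and the optimal loss has order $\sqrt{d/m}$. Three questions remain: the leading constant, the efficient computation of the weights in Theorem 1, and what can be guaranteed at every iteration when the budget is unknown.

## A PROOFS AND DERIVATIONS

### A.1 Useful Lemmas: Known Results

**Lemma 2.** The function $u_i(w)$ is nondecreasing and concave, and $u_i(0)=0$. In particular, $u_i(tw)\ge t\,u_i(w)$ for $t\in[0,1]$.

*Proof.* We have $a^\top(Q_i^\top M^{-1}Q_i)^{-1}a=\min\{z^\top Mz:Q_i^\top z=a\}$. So $(Q_i^\top M^{-1}Q_i)^{-1}$ is nondecreasing and concave in $M$ in the semidefinite order. Compose with $\frac12\log\det$. □

**Lemma 3** (Scarf, 1967; see Aharoni and Fleiner, 2003; Nguyen and Vohra, 2018). Let $\mathcal P$ be a finite family of proposals, and let each agent strictly rank those containing it. The polytope $\{\delta\in\mathbb R_{\ge0}^{\mathcal P}:\sigma_j\le1\ \forall j\}$ has a vertex with the following property. Every $P'\in\mathcal P$ has a member $i$ with $\sigma_i=1$ who ranks every $P\ni i$ with $\delta_P>0$ at least as high as $P'$.

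We rank by $u_i(w^P)$ and break ties arbitrarily. Every $P'\in\mathcal P$ then has a member $i$ with
$$\sum_{P\ni i}\delta_Pu_i(w^P)\ge u_i(w^{P'}).\tag{4}$$
The positive coordinates of a vertex solve a nonsingular $0/1$ system with right-hand side $\mathbf 1$. By Cramer's rule, each is at least $1/\Delta_n$.

**Lemma 4 (Volume sampling).** Let $\mu$ be a finitely supported distribution of vectors, $A=\mathbb E_\mu vv^\top$, and $B\succeq I$. Draw $v_1,\dots,v_r$ with probability proportional to $\det(B+\sum_lv_lv_l^\top)\prod_l\mu(v_l)$. Then
$$\mathbb E\Big(B+\sum_lv_lv_l^\top\Big)^{-1}\preceq(B+tA)^{-1},\qquad t=\max\Big\{r-d_{\rm eff}(rA),\ \frac r{1+\operatorname{tr}A}\Big\}.$$

*Proof.* Replacing $v$ by $B^{-1/2}v$ does not increase any eigenvalue of $A$, so it does not decrease $t$. After a rotation we may therefore assume $B=I$ and $A=\operatorname{diag}(a_1,a_2,\dots)$.

Let $e_k(\cdot)$ denote the $k$th elementary symmetric function of the eigenvalues, and let $(r)_k$ be the falling factorial. By the Cauchy–Binet formula, $k$ independent draws from $\mu$ have expected Gram determinant $k!\,e_k(A)$. Expanding in principal minors gives, for $G\succ0$,
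$$\Psi_r(G):=\mathbb E_{\mu^r}\det\Big(G+\sum_lv_lv_l^\top\Big)=\det G\,\sum_k(r)_k\,e_k(G^{-1}A).\tag{5}$$

The expectation in the lemma equals $\nabla\log\Psi_r(I)$. This matrix is diagonal, because $\Psi_r$ is invariant under conjugation by diagonal sign matrices. For diagonal $G$,
$$\Psi_r(G)=\sum_J(r)_{|J|}\prod_{p\in J}a_p\prod_{p\notin J}G_{pp}.$$
Let $J$ be a random index set with probability proportional to $(r)_{|J|}\prod_{p\in J}a_p$. The $p$th diagonal entry is then
$$\Pr(p\notin J)=\frac1{1+a_pt_p},\qquad t_p:=\mathbb E[\,r-|J|\mid p\notin J\,].$$

Now condition on $p\notin J$. For $p'\ne p$,
$$\Pr(p'\in J)=a_{p'}\,\mathbb E\big[(r-|J|)\mathbf 1_{p'\notin J}\big]\le\min\{ra_{p'}\Pr(p'\notin J),\ a_{p'}t_p\}.$$
The first bound gives $\Pr(p'\in J)\le ra_{p'}/(1+ra_{p'})$. Summing over $p'$ yields $r-t_p\le\min\{d_{\rm eff}(rA),\ t_p\operatorname{tr}A\}$. Hence $t_p\ge t$. □

**Rounding several agents.** Suppose some agents hold integer designs and each remaining agent holds $(1-\varepsilon)\bar w_j$, where $\|\bar w_j\|_1=m$. Call this vector $\tilde w$.

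Process the remaining agents in turn. For agent $j$, apply Lemma 4 to its features with $r=m$ and $\mu=\bar w_j/m$. Let $B$ be the current matrix $M$ with block $j$ removed. Then $t\ge(1-\varepsilon)m$.

By Eq. (1), $u_i$ is convex and nonincreasing in $M^{-1}$. Jensen's inequality therefore shows that no step lowers any expected IG. The final design $X$ satisfies
$$\mathbb E\,u_i(X)\ge u_i(\tilde w)\quad\text{for all }i.\tag{6}$$

The points can be drawn one at a time. If $G$ is the current matrix and $l$ draws remain, the next point is $x$ with probability proportional to $\mu(x)\Psi_{l-1}(G+\phi_x\phi_x^\top)$. By Eq. (5), this takes polynomially many arithmetic operations.

### A.2 Useful Lemma: A Reciprocal Inequality

**Lemma 5.** Let $w$ be a fractional design for $C$, and let $i\in N$. There are nonnegative numbers $\gamma_0$ and $(\gamma_j)_{j\in C}$, summing to $1$, such that for all positive $r=(r_j)_{j\in C}$,
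$$u_i\big((w_j/r_j)_{j\in C}\big)\ \ge\ \frac{u_i(w)}{\gamma_0+\sum_{j\in C}\gamma_jr_j}.$$

*Proof.* Assume $u_i(w)>0$, since otherwise the claim is trivial. Index matrices by the pairs $(j,x)$ with $w_{jx}>0$. Let $K$ be the Gram matrix of these points, and let $\Gamma$ be their cross-covariance with the whitened target $K_{\mathcal T_i}^{-1/2}f(\mathcal T_i)$. Put
$$R_r=\operatorname{diag}(\lambda r_j/w_{jx}),\qquad K_t=K-t\Gamma\Gamma^\top.$$
Since $K_1$ is a conditional covariance, $K_t\succeq0$ for $t\in[0,1]$. The left side of the claim equals
$$V(r):=\tfrac12\log\frac{\det(K_0+R_r)}{\det(K_1+R_r)}=\tfrac12\int_0^1\operatorname{tr}\big(\Gamma^\top(K_t+R_r)^{-1}\Gamma\big)\,dt.$$

Let $E_t=(K_t+R_{\mathbf 1})^{-1}\Gamma$ and
$$S(r)=\tfrac12\int_0^1\operatorname{tr}\big(E_t^\top(K_t+R_r)E_t\big)\,dt.$$
The function $S$ is affine in $r$, its constant term and coefficients are nonnegative, and $S(\mathbf 1)=u_i(w)$. So $S(r)=u_i(w)(\gamma_0+\sum_j\gamma_jr_j)$ for a probability vector $\gamma$.

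Apply the Cauchy–Schwarz inequality to $(K_t+R_r)^{1/2}E_t$ and $(K_t+R_r)^{-1/2}\Gamma$:
$$u_i(w)^2=\Big(\tfrac12\int_0^1\operatorname{tr}(E_t^\top\Gamma)\,dt\Big)^2\le S(r)V(r).$$
Dividing by $S(r)$ proves the claim. □

### A.3 Proof of Lemma 1

Given the counts $\nu$, let $\tilde w_j=Z_j$ if $\nu_j=0$, and $\tilde w_j=(1-\varepsilon)\bar w_j$ otherwise. By Eq. (6), $u_i(\pi)\ge\mathbb E\,u_i(\tilde w)$.

Fix $i$. For each $P\ni i$, take $\gamma^P$ from Lemma 5 applied to $w^P$, and put
$$H_P=\gamma_0^PD_i+\sum_{j\in C_P}\gamma_j^PD_j.$$
The vector $\gamma^P$ does not depend on $\nu$. Throughout, terms with $\nu_P=0$ are read as zero.

Suppose $\nu_i\ge1$. Every member $j$ of a proposal with $\nu_P\ge1$ has $\nu_j\ge1$. Hence, coordinatewise,
$$\tilde w\ \ge\ (1-\varepsilon)\Big[\frac{1-\sigma_i}{D_i}Z_i+\sum_{P\ni i}\frac{\theta\nu_P}{D_i}\Big(\frac{D_i}{D_j}w_j^P\Big)_{j\in C_P}\Big].$$
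The bracket is a convex combination. Lemma 2, and Lemma 5 with $r_j=D_j/D_i$, give
$$u_i(\tilde w)\ \ge\ \xi_i\,u_i^0+(1-\varepsilon)\sum_{P\ni i}\frac{\theta\nu_P}{H_P}\,u_i(w^P),\tag{7}$$
where $\xi_i=(1-\varepsilon)(1-\sigma_i)/D_i$. If $\nu_i=0$, Eq. (7) holds with $\xi_i=1$, by monotonicity.

*The proposal terms.* Each $D_j$ has mean $1$, so $H_P$ has mean $1$. Increasing $\nu_P$ by one increases $H_P$ by $\theta$. A Poisson variable $\nu$ of mean $a$ satisfies $\mathbb E[\nu h(\nu)]=a\,\mathbb E\,h(\nu+1)$. With Jensen's inequality, this gives
$$\mathbb E\,\frac{\theta\nu_P}{H_P}=\delta_P\,\mathbb E\,\frac1{H_P+\theta}\ge\frac{\delta_P}{1+\theta}.$$
Also $(1-\varepsilon)/(1+\theta)=1-\theta$.

*The stand-alone term.* Always $\xi_i\ge0$, which suffices when $\sigma_i=1$. If $\sigma_i<1$, then $\xi_i\ge(1-\sigma_i)/D_i-\varepsilon\mathbf 1_{\nu_i\ge1}$. Since $\mathbb E[1/D_i]\ge1$ and $\Pr(\nu_i\ge1)\le\sigma_i/\theta$,
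$$\mathbb E\,\xi_i\ge1-\sigma_i-\varepsilon\sigma_i/\theta=1-(1+\theta)\sigma_i.$$
Taking expectations in Eq. (7) proves Eq. (2). □

### A.4 Proof of Theorem 1

**Reduction to finite families.** Say that a proposal $P$ $\alpha$-blocks $\pi$ if $u_i(w^P)>\alpha u_i(\pi)$ for all $i\in C_P$. Let $\mathcal P_l$ be the finite family of all proposals whose entries are multiples of $1/l!$. It suffices to find, for each $l$, a lottery $\pi_l$ that no member of $\mathcal P_l$ $\alpha$-blocks, and that is IR when required.

Indeed, a subsequence of $(\pi_l)$ converges to some $\pi$, and IR passes to the limit. Suppose $C$ $\alpha$-blocks $\pi$ using $\pi'$. By concavity, the mean of $\pi'$ is a blocking proposal. By continuity, so is a nearby rational proposal. That proposal lies in $\mathcal P_l$ and blocks $\pi_l$ for large $l$ in the subsequence, a contradiction.

**With IR.** Let $\alpha=\alpha_\varepsilon=(1+\theta)/(1-\theta)$. Call $P\in\mathcal P_l$ *admissible* if $u_i(w^P)\ge\alpha u_i^0$ for all $i\in C_P$. Apply Lemma 3 to the admissible proposals, and let $\pi_l$ be the output of our rule with those weights. By Eq. (2),
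$$u_i(\pi_l)\ge\big(1-(1+\theta)\sigma_i\big)u_i^0+(1-\theta)\alpha\sigma_iu_i^0=u_i^0,$$
so $\pi_l$ is IR.

An inadmissible $P'$ has a member $i$ with $u_i(w^{P'})<\alpha u_i^0\le\alpha u_i(\pi_l)$. By Eqs. (2) and (4), an admissible $P'$ has a member $i$ with
$$u_i(w^{P'})\le\frac{u_i(\pi_l)}{1-\theta}\le\alpha u_i(\pi_l).$$
So no member of $\mathcal P_l$ blocks.

**Without IR.** Apply Lemma 3 to all of $\mathcal P_l$, and round the fractional design
$$\hat w_j=(1-\sigma_j)Z_j+\sum_{P\ni j}\delta_Pw_j^P.\tag{8}$$
By Eq. (6) and Lemma 2, $u_i(\pi_l)\ge(1-\varepsilon)\sum_{P\ni i}\delta_Pu_i(w^P)$. Eq. (4) completes the proof. □

### A.5 Proof of Proposition 1

We first show that a block $(1-\eta)w_j$ with $\|w_j\|_1=m$ can be replaced by $m$ points without lowering any $u_i$. Hold the other blocks fixed and omit them from the notation. Put
$$r=\big\lceil\sqrt{dm/(n+1)}\big\rceil,\qquad h=m/r-(n+1).$$
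Since $d/r+(n+1)r/m\le\eta<1$, we have $h>0$ and $h(r-d)\ge(1-\eta)m$.

Apply Lemma 4 to the vectors $\sqrt h\,\phi_x$ with $\mu=w_j/m$. Since $hr\le m$, we have $t\ge r-d$. We obtain a random multiset $Y$ of $r$ points with
$$\mathbb E\,u_i(hY)\ge u_i((1-\eta)w_j)\quad\text{for all }i.$$
By Carathéodory's theorem, the same $n$ expectations are attained by at most $n+1$ multisets $Y_a$ with probabilities $p_a$. Take $\lceil hp_a\rceil$ copies of each $Y_a$. This uses at most $(h+n+1)r=m$ points, and we fill any remaining budget arbitrarily. By Lemma 2, agent $i$ gets at least $\sum_ap_au_i(hY_a)$, as required.

Now let $\alpha=1+\Delta_n\eta/(1-\eta)$. Apply Lemma 3 to the members of $\mathcal P_l$ that are admissible for this $\alpha$. Agents with $\sigma_j=0$ keep $Z_j$. For the others, replace $(1-\eta)\hat w_j$ from Eq. (8) as above, one agent at a time. Call the result $X$.

If $\sigma_i=0$, IR follows from monotonicity. Otherwise $\sigma_i\ge1/\Delta_n$, and
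$$u_i(X)\ge(1-\eta)\Big[(1-\sigma_i)u_i^0+\sum_{P\ni i}\delta_Pu_i(w^P)\Big]\ge(1-\eta)\Big(1+\frac{\alpha-1}{\Delta_n}\Big)u_i^0=u_i^0.$$
Since $\alpha\ge1/(1-\eta)$, the two cases in Sec. A.4 show that no member of $\mathcal P_l$ blocks $X$. There are finitely many designs, so the limit in that section is again a single design. □

### A.6 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* The IR lotteries in the $\alpha_\varepsilon$-core form a compact set, which is nonempty by Theorem 1. Maximise $\sum_i\log(1+u_i(\pi))$ over this set. A Pareto improvement would stay in the set and raise the objective. A Pigou–Dalton transfer within the set would also raise it, by strict concavity. □

*Proof of Proposition 2.* Let $w^*$ maximise $\iota(u(w))$ over fractional designs with $u(w)\ge b$. Let $w^\circ$ be a fractional design with $u(w^\circ)\ge(1+g)b$. Both are solutions of convex programs. By Lemma 2, the mean of a lottery gives every agent at least its expected IG. Hence $w^\circ$ exists, and $\iota(u(w^*))$ is at least the maximum in the statement.

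Put $t=\varepsilon/((1-\varepsilon)g)\le1$, and round $(1-t)w^*+tw^\circ$. By Eq. (6) and Lemma 2,
$$u(\pi)\ge(1-\varepsilon)\big[(1-t)u(w^*)+t\,u(w^\circ)\big].$$
The right side is at least $(1-\varepsilon)(1+tg)b=b$, and also at least $(1-\varepsilon-\varepsilon/g)u(w^*)$. Monotonicity and homogeneity of $\iota$ give the claim. For $b=0$, take $t=0$. □

### A.7 Proof of Theorem 2

**Passing to a limit.** Let $K_\psi$ be the Gram matrix of $(\psi_x)_{x\in X}$, and let $c=(c_i(x))_{x\in X}$. Then
$$u_i(X)=-\tfrac12\log\Big(1-\zeta^2c^\top\big(K_\psi+I+O(\zeta^2)\big)^{-1}c\Big).$$
The quantity $c^\top(K_\psi+I)^{-1}c$ equals the ridge regression minimum in Eq. (3), which proves that equation.

IR and membership in the $\alpha$-core are closed conditions jointly in the lottery and the utilities, and are unaffected by rescaling. The lotteries form a compact set. It therefore suffices to prove impossibility for a limit of rescaled IGs.

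**The instance.** Put $\kappa=k/m\le1/1600$. Let $L=2^h-1$ be the least number of this form with $L\ge8/\sqrt\kappa$, and let $q=2^{h-1}$. There are $L$ *users* $a$ and $L$ *suppliers* $\ell$, each group indexed by $\mathbb F_2^h\setminus\{0\}$. So $n=2L\le33/\sqrt\kappa$.

Let $\mathcal H_\ell=\{a:\langle a,\ell\rangle=1\}$. Each $\mathcal H_\ell$ has $q$ users, each user lies in $q$ of these sets, and two distinct sets share $q/2$ users.

Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{\ell p}$, $1\le p\le k$, and a large number $R$. The supports are as follows.

- Each user has, for every agent $i$, a *payment* point of value $2/m$ to $i$.
- Supplier $\ell$ has a private point of value $q/m$ to itself.
- Supplier $\ell$ has $k$ *calibration* points with $\psi=R^2\mathbf e_{\ell p}$.
- Supplier $\ell$ has an *output* point with $\psi=(\mathbf e_0+R\sum_p\mathbf e_{\ell p})/\sqrt m$. At this point $c_a=c_{a\ell}/\sqrt m$, where $c_{a\ell}=2$ for $a\in\mathcal H_\ell$ and $c_{a\ell}=1$ for the other users.

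At $\zeta=0$ every support has rank at most $k+1$, so $d<k+1$. For each $R$, this persists for small $\zeta$. We let $\zeta\to0$ and then $R\to\infty$.

**The limiting utilities.** In a given design, call a supplier *open* if it observes all its calibration points. Let $my_\ell$ be its number of outputs if it is open, and let $y_\ell=0$ otherwise. Put
$$Y=\sum_\ell y_\ell,\qquad \chi_a=\sum_{\ell:\,a\in\mathcal H_\ell}y_\ell.$$

Let $n_{\ell p}$ count the observations of a calibration point. In Eq. (3), the least cost of making $R\sum_pz_{\ell p}$ equal to $\tau$ is
$$\tau^2\Big/\sum_p\big(R^{-2}+n_{\ell p}R^2\big)^{-1}.$$
The coefficient of $\tau^2$ tends to $\infty$ if $\ell$ is open, and to $0$ otherwise. Thus only open suppliers contribute in the limit. User $a$ gets the payments made to it plus
$$\min_{z_0}\Big\{z_0^2+\sum_\ell y_\ell(c_{a\ell}-z_0)^2\Big\}=1+\chi_a-\frac{(1-\chi_a)^2}{1+Y}.\tag{9}$$
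A supplier gets the payments made to it plus the value of its private observations. The stand-alone optimum is $2$ for a user and $q$ for a supplier. Call an agent's utility minus this optimum its *surplus*.

**The total surplus is small.** The intersection counts and $L=2q-1$ give
$$\sum_a\chi_a=qY,\qquad\sum_a(1-\chi_a)^2=\frac q2\Big((Y-2)^2+\sum_\ell y_\ell^2\Big)-1.$$
If $o$ suppliers are open, they forgo private value at least $q(Y+\kappa o)$. The payments total $2L$, which is the sum of the users' stand-alone optima. By Eq. (9), the total surplus is at most $L+1-q\Lambda$, where
$$\Lambda=\frac{(Y-2)^2+\sum_\ell y_\ell^2}{2(1+Y)}+\kappa o.$$
If $Y\le1$, then $\Lambda\ge\frac14\ge\sqrt\kappa$. If $Y>1$, then $\sum_\ell y_\ell^2\ge Y^2/o$ gives $\Lambda\ge\frac1{4o}+\kappa o\ge\sqrt\kappa$. So every design, and hence every lottery, has total surplus at most $q(2-\sqrt\kappa)$.

**A blocking coalition.** Let $\pi$ be IR, so that all expected surpluses are nonnegative. Each agent lies in at most $q$ of the $L$ coalitions $C_\ell=\{\ell\}\cup\mathcal H_\ell$. Therefore some $C_\ell$ has surplus at most
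$$\frac{q^2(2-\sqrt\kappa)}L\le q\Big(1-\frac{\sqrt\kappa}2+\frac1L\Big)\le q\Big(1-\frac{3\sqrt\kappa}8\Big).$$
The stand-alone optima in $C_\ell$ sum to $3q$. For $\alpha=1+\sqrt\kappa/16$ we obtain
$$\alpha\sum_{i\in C_\ell}U_i(\pi)\le q(4-\sqrt\kappa/8)\le q(4-5\kappa).$$

Let this supplier observe its $k$ calibration points and $m-k$ outputs. By Eq. (9), each user in $\mathcal H_\ell$ receives
$$b_0=2-\kappa-\frac{\kappa^2}{2-\kappa}\in[2-2\kappa,\,2].$$
It remains to pay each such user more than $\alpha U_a(\pi)-b_0$, which is nonnegative by IR, and to pay the supplier more than $\alpha U_\ell(\pi)$. Payments come in units of $2/m$, so the total needed is at most
$$q(4-5\kappa)-q(2-2\kappa)+\frac{2(q+1)}m\le2q,$$
using $q\ge2$ and $1/m\le\kappa$. The $q$ users can pay $2q$ in total. Hence $C_\ell$ $\alpha$-blocks $\pi$. □

### A.8 Proof of Proposition 3

Take $\psi\equiv0$. As $\zeta\to0$, we have $s\to0$ and the limiting utilities are additive. As in Sec. A.7, it suffices to treat the limit.

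There are ten *labs* and $3m$ *clients* $(t,p)$, where $1\le t\le m$ and $p\in\mathbb Z_3$.

- Each lab has a private point of value 1 to itself.
- Each lab can observe every point $x_{t,p}$. This point has value 2 to client $(t,p)$ and value 1 to client $(t,p+1)$.
- Each client has, for every lab, a point of value $3/(5m)$ to that lab.

Fix a design. Call $t$ *neglected* if $x_{t,0},x_{t,1},x_{t,2}$ are observed at most once in total. Let $T\le m$ be the number of neglected indices. The labs have total utility at most $10m-2(m-T)+9m/5$. So some lab has at most $m+T/5-m/50$.

For each neglected $t$, choose $p$ such that $x_{t,p+1}$ and $x_{t,p+2}$ are unobserved. Clients $(t,p+1)$ and $(t,p+2)$ then have utilities at most 1 and 0. One observation of $x_{t,p+1}$ gives them 2 and 1.

The lab forms a coalition with these $2T$ clients. It makes those $T$ observations and spends the rest of its budget on its private point. The clients spend their budgets on the lab, which obtains $m-T+6T/5=m+T/5$. This improves the lab by a factor of at least $60/59>61/60$, and each client by a factor of at least 2. □

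### A.9 Assumptions and Limitations

All results assume a known kernel, finite supports and a known budget. An input may be observed repeatedly with independent noise. Theorem 1, Corollary 1 and Proposition 2 concern expected IG, and a realised design need not be IR. Proposition 1 gives realised IR, and we do not claim that its rate is optimal. Theorem 1, Corollary 1 and Proposition 1 are existence results, since we give no efficient method for finding the weights of Lemma 3. Theorem 2 shows optimality of the order in $d/m$. It does not settle the leading constant or the dependence on $s$.
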